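# THE PROXIMAL POINT METHOD FOR MEDIAN STABLE CONVEX OPTIMIZATION PROBLEMS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove weak convergence of the proximal point method in $L^p$, $1<p<\infty$, without weak continuity of the duality mapping. We assume that the method uses the duality mapping with gauge $t^{p-1}$, that the step sizes have divergent sum, and that the sublevel sets are stable under pointwise medians with a fixed solution, up to a fixed contraction. The last condition holds for all solvable convex problems built from submodular terms and two-point interactions. The theorem is stated for a direct sum of spaces, and in this form it contains the weak convergence theorem of Alber, Burachik and Iusem. For $p\ne2$ and the same class of problems, we bound the number of weak oscillations of the iterates in $L^p$, uniformly in the measure and the step sizes. The exponent in this bound is optimal when the fixed solution is the origin. We also treat summable errors and, under an additional hypothesis on the norms of the iterates, the normalized duality mapping.

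## 1. Introduction

The proximal point method goes back to Martinet [15] and Rockafellar [17]. In a Hilbert space it converges weakly to a minimizer of a closed convex functional whenever one exists and the step sizes have divergent sum (see [5]). Güler [10] showed that the convergence need not be strong.

Let $B$ be a real uniformly convex and uniformly smooth Banach space, and consider the problem

$$\min_{x\in B}F(x),\tag{1.1}$$

where $F:B\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Minimization of $f$ on a closed convex set $\Omega$ is the case $F=f+\chi_\Omega$, with $\chi_\Omega$ the indicator function. We assume throughout that the solution set $X^*$ is nonempty, and write $F^*$ for the optimal value.

For $p>1$, let $J_p$ be the derivative of $\|\cdot\|^p/p$, so that $J_2$ is the normalized duality mapping. Starting from $x^0\in\operatorname{dom}F$, the method is

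$$0\in\partial F(x^{k+1})+\lambda_k(J_px^{k+1}-J_px^k),\qquad\lambda_k>0.\tag{1.2}$$

Alber, Burachik and Iusem [1, Theorem 4.1] analyzed (1.2) with $J_2$. For bounded $\{\lambda_k\}$ they proved that all weak accumulation points are solutions, and that the whole sequence converges weakly if the duality mapping is weakly continuous. Here and below, this means sequentially weak-to-weak continuous.

This hypothesis is restrictive. If $p\neq2$, it holds in $\ell^p$ for $J_p$ but not for $J_2$, and in $L^p[0,1]$ it holds for no duality mapping (see [16]). It persists in later work, such as [11]. The general theorem of Bùi and Combettes [7, Theorem 2.8] requires either a unique solution or a weak continuity condition on the derivatives of the regularizing functions. Strongly convergent variants, such as [12], avoid the hypothesis by changing the iteration.

We keep the iteration (1.2) and take $B=E\oplus_pL^p(\mu)$. Weak continuity of $J_p$ is required only on $E$. On the second summand it is replaced by a property of $F$ which we call *median stability*. This property involves no compactness, evenness, smoothness or uniqueness of solutions. It is automatic when the second summand is $\{0\}$, so Theorem 4.1 below contains [1, Theorem 4.1(vii)].

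When $E=\{0\}$, $p\ne2$ and $F$ is median stable at a solution $z$, we obtain more than weak convergence. For all $k_1<l_1\le k_2<\dots\le k_N<l_N$ and all signs,

$$\Big\|\sum_{j=1}^N\pm(x^{l_j}-x^{k_j})\Big\|\le C\,(\|x^0\|+\|z\|)\,N^{1-1/r},$$

with an explicit $r<\infty$ and a constant independent of $\mu$ and $\{\lambda_k\}$. Thus a continuous linear functional makes only $O(\varepsilon^{-r})$ jumps of size $\varepsilon$ along the iterates, in analogy with Lépingle's inequality for martingales [14]. This adds information even in $\ell^p$, where weak convergence was known.

The proof uses later iterates as reference points in Lyapunov functionals. This device appears in Bruck's theorem on even functionals [6] and in the theory of self-contracted sequences [9]. Lyapunov functionals defined by truncation are classical for order preserving evolutions [3], and Krengel and Lin [13] used order to obtain weak convergence of ergodic averages. The new step is to combine such functionals into a kernel that is close to a symmetric positive semidefinite one. This compensates for the asymmetry of $\langle J_px,w\rangle$.

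The results have three limitations. We claim nothing for arbitrary convex functionals on $L^p$. With $J_2$ in place of $J_p$ we need an additional hypothesis (Theorem 4.4). The exponent $r$ is shown to be optimal only in the case $z=0$.

## 2. Previous results in a Banach space

The facts in this section are known (see [1], [8]); we include the short proofs in the form needed later. Here the exponent $p>1$ is unrelated to the space. Put $q=p/(p-1)$, $t_k=1/\lambda_k$ and

$$W(x,y)=\tfrac1q\|x\|^p-\langle J_px,y\rangle+\tfrac1p\|y\|^p\ge0 .$$

The point $x^{k+1}$ in (1.2) is the unique minimizer of $F+\lambda_kW(x^k,\cdot)$. Direct computation gives

$$W(x,y)-W(x',y)=W(x,x')+\langle J_px-J_px',x'-y\rangle.\tag{2.1}$$

Recall that $u\in\partial_\varepsilon F(x)$ means $F(y)\ge F(x)+\langle u,y-x\rangle-\varepsilon$ for all $y$. If $J_px^k-J_px^{k+1}\in t_k\partial_{\varepsilon_k}F(x^{k+1})$, then (2.1) yields, for $y\in\operatorname{dom}F$,

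$$W(x^{k+1},y)\le W(x^k,y)-t_k\big(F(x^{k+1})-F(y)\big)+t_k\varepsilon_k.\tag{2.2}$$

**Lemma 2.1.** *Let $\{x^k\}$ be given by (1.2) and let $y\in X^*$. Then $\{F(x^k)\}$ and $\{W(x^k,y)\}$ are nonincreasing, and $\|x^k\|\le4q(\|x^0\|+\|y\|)$. If $\sum t_k=\infty$, then $F(x^k)\to F^*$.*

*Proof.* Both monotonicity statements follow from (2.2) with $\varepsilon_k=0$, applied to the points $x^k$ and $y$. With $R=\|x^0\|+\|y\|$ we get $\frac1q\|x^k\|^p-R\|x^k\|^{p-1}\le W(x^0,y)\le 2R^p$, which gives the bound. Finally, (2.2) gives $\sum t_k(F(x^{k+1})-F^*)<\infty$. ∎

**Lemma 2.2.** *Let $B=E\oplus_pE'$, let $P$ be the projection onto $E'$, and let $J_p$ be weakly continuous on $E$. Suppose that $\{x^k\}$ is bounded, $F(x^k)\to F^*$, $\{W(x^k,y)\}$ converges for every $y\in X^*$, and $\{Px^k\}$ converges weakly. Then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Let $y_1,y_2$ be weak accumulation points. They belong to $X^*$ by weak lower semicontinuity, and $y_1-y_2\in E$. Since $W(x^k,y_1)-W(x^k,y_2)$ converges, so does $\langle J_px^k,y_1-y_2\rangle$. This number depends only on the $E$-component of $x^k$. Passing to the limit along the two subsequences gives $\langle J_py_1-J_py_2,y_1-y_2\rangle=0$. Strict monotonicity of $J_p$ implies $y_1=y_2$. ∎

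## 3. The median concept

From now on $(S,\mu)$ is a $\sigma$-finite measure space, $E$ is uniformly convex and uniformly smooth, and

$$B=E\oplus_pL^p(\mu),\qquad\|x\|^p=\|x-Px\|^p+\|Px\|^p,$$

where $P$ is the projection onto $L^p(\mu)$. Either summand may be $\{0\}$. The mapping $J_p$ acts componentwise, and on $L^p(\mu)$ it is composition with $\beta(t)=|t|^{p-2}t$.

For real $\xi,\eta$, let $\xi\sqcap\eta$ be the median of $0,\xi,\eta$. It equals whichever of $\xi,\eta$ has smaller modulus if $\xi\eta>0$, and it equals $0$ otherwise. For functions the operation is taken pointwise.

**Definition 3.1.** $F$ is *median stable at $z\in X^*$*, with constant $\gamma\in(0,1]$, if

$$F\big(z+\gamma\,[P(x-z)\sqcap P(w-z)]\big)\le\max\{F(x),F(w)\}\quad\text{for all }x,w\in B.\tag{3.1}$$

The next lemma allows one to check (3.1) without knowing a solution. It uses the known fact that linear inequalities in two variables are preserved by medians (see [4]).

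**Lemma 3.2.** *Let $B=L^p(\mu)$, and let $F$ be a finite sum of convex functionals $G:B\to\mathbb R\cup\{+\infty\}$, each of one of the following types.*

*(a) $G$ is submodular: $G(x\vee y)+G(x\wedge y)\le G(x)+G(y)$ for all $x,y$.*

*(b) $G(x)=\int_{S\times S}\phi(s,s',x(s),x(s'))\,d\pi(s,s')$. Here $\pi$ is a positive measure whose marginals vanish on $\mu$-null sets, and $\phi$ is measurable, takes values in $[0,+\infty]$, and is jointly convex in its last two arguments.*

*Then $F$ is median stable at every $z\in X^*$, with $\gamma=1/2$.*

*Proof.* Let $y$ be the pointwise median of $x_1,x_2,x_3$, and let $y'=(x_1+x_2+x_3-y)/2$. We claim that

$$G(y)+2G(y')\le G(x_1)+G(x_2)+G(x_3).\tag{3.2}$$

In case (a), three applications of submodularity sort the three functions pointwise, so $G(\min x_i)+G(y)+G(\max x_i)\le\sum G(x_i)$. Since $y'$ is the mean of $\min x_i$ and $\max x_i$, convexity gives (3.2).

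For case (b), observe that the coordinatewise median of three points of $\mathbb R^2$ lies in their convex hull. Indeed, let a half-plane $\{a_1\xi_1+a_2\xi_2\le c\}$ contain them. After reflecting coordinates, we may assume $a_1,a_2\ge0$. In each coordinate at least two of the points are not below the median. So one point is not below it in either coordinate, and the half-plane contains the median.

Hence, for each $(s,s')$, there are convex weights $\alpha_i$ such that $y=\sum\alpha_ix_i$ and $y'=\sum\frac{1-\alpha_i}2x_i$ at both $s$ and $s'$. Convexity of $\phi$ and integration give (3.2).

By addition, $F$ satisfies (3.2). Take $(x_1,x_2,x_3)=(x,w,z)$, so that $y=z+(x-z)\sqcap(w-z)$. Since $F(y')\ge F(z)$, we get $F(y)+F(z)\le F(x)+F(w)$. Therefore $F((y+z)/2)\le\max\{F(x),F(w)\}$. ∎

**Remark 3.3.** Type (a) includes continuous affine functionals, obstacle constraints, and integrals $\int\phi(s,x,\nabla x)\,ds$ with nonnegative convex integrands, however degenerate. Type (b) includes arbitrary nonnegative convex interactions on graphs, their nonlocal analogues, and convex constraints linking two values of $x$. Condition (3.1) also passes to the supremum of functionals which satisfy it with the same $z$ and $\gamma$.

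For the rest of this section, $F$ is median stable at $z$ with constant $\gamma$, and $\zeta=Pz$. For $s\in S$, let $m_s$ be the measure on $\mathbb R$ with density

$$\beta'(\zeta(s)+\xi)=(p-1)|\zeta(s)+\xi|^{p-2}.$$

For $X,Y\in L^p(\mu)$ and $\theta>0$, define

$$L_\theta(X,Y)=\int_S\int_0^{X(s)}[(\theta\xi)\sqcap Y(s)]\,dm_s(\xi)\,d\mu(s).$$

All integrals between two real limits are oriented. If $X=P(x-z)$, integration by parts gives

$$W(x,z)=W(x-Px,z-Pz)+\int_S\int_0^{X(s)}\xi\,dm_s(\xi)\,d\mu(s).\tag{3.3}$$

In particular, $0\le L_\theta(X,Y)\le\theta W(x,z)$.

To cover all versions of the method at once, consider a sequence in $\operatorname{dom}F$ such that

$$J_px^k-J_px^{k+1}=t_ku^{k+1}+e^k,\qquad u^{k+1}\in\partial_{\varepsilon_k}F(x^{k+1}),\tag{3.4}$$

with $t_k>0$, $\varepsilon_k\ge0$ and $e^k\in B^*$. Put $X^k=P(x^k-z)$ and, for $w\in\operatorname{dom}F$,

$$d_k(w)=t_k\varepsilon_k+t_k\big(F(w)-F(x^{k+1})\big)^++\|e^k\|\,\|x^{k+1}-z\|.$$

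**Lemma 3.4.** *Let $w\in\operatorname{dom}F$, $Y=P(w-z)$ and $0<\theta\le2$. Then, for every $n$,*

$$\sum_{k<n}|L_\theta(X^{k+1},Y)-L_\theta(X^k,Y)|\le\frac4\gamma\Big(W(x^0,z)+2\sum_{k<n}d_k(w)\Big).$$

*Proof.* Let $\Phi(x)=W(x,z)-\frac\gamma2L_\theta(P(x-z),Y)$, so that $0\le\Phi\le W(\cdot,z)$. Since $\gamma\theta\le2$, the function

$$\varphi_s(\xi)=\xi-\tfrac\gamma2[(\theta\xi)\sqcap Y(s)]$$

is nondecreasing and satisfies $|\varphi_s(\xi)|\le|\xi|$. By monotonicity, for all real $\eta,\eta'$,

$$\int_{\eta'}^{\eta}\varphi_s\,dm_s\ge\varphi_s(\eta')\big(\beta(\zeta(s)+\eta)-\beta(\zeta(s)+\eta')\big).$$

Take $\eta=X^k(s)$ and $\eta'=X^{k+1}(s)$, and integrate over $S$. Using (3.3), and (2.1) for the $E$-components, we obtain

$$\Phi(x^k)-\Phi(x^{k+1})\ge\langle J_px^k-J_px^{k+1},x^{k+1}-v\rangle,\qquad v=z+\gamma\big[(\tfrac\theta2X^{k+1})\sqcap(\tfrac12Y)\big].$$

Moreover, $\|x^{k+1}-v\|\le\|x^{k+1}-z\|$.

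Apply (3.1) to the points $z+\frac\theta2(x^{k+1}-z)$ and $z+\frac12(w-z)$. By convexity of $F$ and minimality of $z$, it gives $F(v)\le\max\{F(x^{k+1}),F(w)\}$. Hence

$$\langle u^{k+1},x^{k+1}-v\rangle\ge-\big(F(w)-F(x^{k+1})\big)^+-\varepsilon_k ,$$

and (3.4) yields $\Phi(x^{k+1})\le\Phi(x^k)+d_k(w)$.

The case $w=z$, together with $d_k(z)\le d_k(w)$, gives the same inequality for $W(\cdot,z)$. A nonnegative sequence with $a_{k+1}\le a_k+d_k$ and $d_k\ge0$ satisfies $\sum_{k<n}|a_{k+1}-a_k|\le a_0+2\sum_{k<n}d_k$. Since $L_\theta(X^k,Y)=\frac2\gamma(W(x^k,z)-\Phi(x^k))$, the lemma follows. ∎

Define

$$r=\frac{\max\{p,q\}}{\kappa},\qquad\kappa=\begin{cases}1&\text{if }Pz=0,\\ \min\{1/q,\,2/3\}&\text{otherwise.}\end{cases}\tag{3.5}$$

**Lemma 3.5.** *Let $p\ne2$, and let $\{x^k\}$ satisfy (3.4), with $\|x^k\|\le\rho$ for all $k$ and $\|z\|\le\rho$. Let $k_1<l_1\le k_2<\dots\le k_N<l_N$ be such that*

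$$\sum_{k<l_{j-1}}d_k(w)\le A\rho^p\quad\text{for }w\in\{x^{k_j},x^{l_j}\},\ 2\le j\le N.\tag{3.6}$$

*Then, for every choice of signs,*

$$\Big\|\sum_{j=1}^N\pm P(x^{l_j}-x^{k_j})\Big\|\le C\rho N^{1-1/r},$$

*where $C$ depends only on $p$, $\gamma$ and $A$.*

*Proof.* Below, $C$ and $c$ denote positive constants depending only on $p,\gamma,A$. Let $(U_j,V_j)$ be $(X^{k_j},X^{l_j})$ if the $j$-th sign is $+$, and the reversed pair otherwise.

The functional $L_\theta$ is homogeneous of degree $p$ in $(\zeta,X,Y)$. We may assume $\rho>0$, and we divide $\zeta$, $U_j$ and $V_j$ by $2\rho$. They now lie in the unit ball of $L^p(\mu)$. The intervals $[k_i,l_i]$ do not overlap and $W(x^0,z)\le2\rho^p$, so Lemma 3.4 and (3.6) give

$$\sum_{i<j}|L_\theta(V_i,Y)-L_\theta(U_i,Y)|\le C\quad\text{for }Y\in\{U_j,V_j\},\ 0<\theta\le2.\tag{3.7}$$

We must show that $\Delta=\frac1N\sum_j(V_j-U_j)$ satisfies $\|\Delta\|\le CN^{-1/r}$. We do so in four steps.

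**1) Two kernels.** Fix $\delta\in(0,1]$. For $\tau\ne0$, let $I_\tau$ be the open interval with endpoints $\tau$ and $(1+\delta)\tau$. Put

$$a_\tau(\eta)=\frac1{|I_\tau|}\int_0^\eta1_{I_\tau}(\xi)\,d\xi=\frac{((1+\delta)\tau)\sqcap\eta-\tau\sqcap\eta}{\delta|\tau|},\qquad b_{s,\tau}(\eta)=\int_0^\eta1_{I_\tau}\,dm_s .$$

Both vanish if $|\eta|\le|\tau|$, and both have the sign of $\tau$ when they are nonzero. Also $|a_\tau|\le1$ and $|b_{s,\tau}|\le m_s(I_\tau)$. Define

$$K(X,Y)=\int_S\int_{\mathbb R}a_\tau(X(s))\,a_\tau(Y(s))\,m_s(I_\tau)\,d\tau\,d\mu(s),$$

$$\tilde K(X,Y)=\int_S\int_{\mathbb R}b_{s,\tau}(X(s))\,a_\tau(Y(s))\,d\tau\,d\mu(s).$$

The kernel $K$ is symmetric. Since $m_s(I_\tau)\le2(|\zeta(s)|+2|\tau|)^{p-1}$, both kernels take values in $[0,C]$ on the unit ball.

For $\xi\neq0$, we have $\xi\in I_\tau$ exactly when $\tau=\theta\xi$ with $(1+\delta)^{-1}<\theta<1$. Fubini's theorem and this substitution give

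$$\tilde K=\int_{1/(1+\delta)}^1\big(L_{(1+\delta)\theta}-L_\theta\big)\frac{d\theta}{\delta\theta},\qquad\int_{\mathbb R}a_\tau(\eta)\,d\tau=c_\delta\,\eta,\tag{3.8}$$

where

$$c_\delta=\int_{1/(1+\delta)}^1\frac{d\theta}{\delta\theta}=\frac{\ln(1+\delta)}\delta\in[\ln2,1].$$

Consequently (3.7) holds with $\tilde K$ in place of $L_\theta$, with a constant independent of $\delta$.

**2) Comparison of the kernels.** Let $\alpha=\min\{p,3\}$. We claim that

$$|K(X,Y)-\tilde K(X,Y)|\le C\delta^\alpha\quad\text{if }\|X\|,\|Y\|\le1.\tag{3.9}$$

The quantity $D=|b_{s,\tau}(\eta)-m_s(I_\tau)a_\tau(\eta)|$ vanishes unless $\eta\in I_\tau$. For fixed $\eta$, the set of such $\tau$ has measure at most $\delta|\eta|$. For these $\tau$ we have $|I_\tau|\le\delta|\eta|$ and $I_\tau\subset[-2|\eta|,2|\eta|]$.

If $p<2$, then $D\le m_s(I_\tau)\le C|I_\tau|^{p-1}$, by Hölder continuity of $\beta$. If $p>2$, then $D$ is at most $|I_\tau|$ times the oscillation of the density of $m_s$ on $I_\tau$. This gives $D\le C|I_\tau|^{p-1}$ for $p\le3$, and $D\le C|I_\tau|^2(|\zeta(s)|+|\eta|)^{p-3}$ for $p>3$. In every case

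$$\int_{\mathbb R}D\,d\tau\le C\delta^\alpha(|\zeta(s)|+|\eta|)^p.$$

Taking $\eta=X(s)$ and integrating over $S$ proves (3.9).

**3) A quadratic estimate.** Put $\omega_s(\tau)=m_s(I_\tau)/\delta$ and

$$g(s,\tau)=\frac1N\sum_j\big[a_\tau(V_j(s))-a_\tau(U_j(s))\big],\qquad Q(s)=\int_{\mathbb R}g(s,\tau)^2\,\omega_s(\tau)\,d\tau .$$

Then $\delta N^2\int_SQ\,d\mu=\sum_{i,j}K_{ij}$, where

$$K_{ij}=K(V_i,V_j)-K(U_i,V_j)-K(V_i,U_j)+K(U_i,U_j)=K_{ji}.$$

We have $|K_{jj}|\le C$, and Steps 1 and 2 give $\sum_{i<j}|K_{ij}|\le C(1+N\delta^\alpha)$ for each $j$. By symmetry,

$$\int_SQ\,d\mu\le C\big((N\delta)^{-1}+\delta^{\alpha-1}\big).$$

If $\zeta\ne0$, choose $\delta=N^{-1/\alpha}$. Since $1-1/\alpha=\kappa$ in this case, we get

$$\int_SQ\,d\mu\le CN^{-\kappa}.\tag{3.10}$$

If $\zeta=0$, choose $\delta=1$. Then $m_s(I_{\theta\xi})/|I_{\theta\xi}|=c_p\theta^{p-2}\beta'(\xi)$, with $c_p=(2^{p-1}-1)/(p-1)$. The computation leading to (3.8) now applies to $K$ itself and gives

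$$K=c_p\int_{1/2}^1(L_{2\theta}-L_\theta)\,\theta^{p-3}\,d\theta .$$

Thus $\sum_{i<j}|K_{ij}|\le C$ for each $j$, and (3.10) holds with $\kappa=1$.

**4) Return to the norm.** We have $|g|\le1$, and (3.8) gives $|\Delta(s)|\le2\int_{\mathbb R}|g(s,\tau)|\,d\tau$. Note that $\omega_s(\tau)$ equals $(p-1)|\tau|$ times the average of $|\zeta(s)+\xi|^{p-2}$ over $\xi\in I_\tau$. We omit $s$ from the notation.

Suppose that $p>2$. On at least a quarter of any interval, $|\zeta+\xi|$ is at least half of its supremum on that interval. Therefore

$$\omega(\tau)\ge c|\tau||\zeta+\tau|^{p-2}\ge c\,\ell(\tau)^{p-1},\qquad\ell(\tau)=\min\{|\tau|,|\zeta+\tau|\}.$$

For $b>0$, use $|g|\le1$ on $\{\ell<b\}$ and the Cauchy–Schwarz inequality on the complement. This gives

$$\int|g|\,d\tau\le4b+CQ^{1/2}b^{1-p/2}.$$

Taking $b=Q^{1/p}$, or letting $b\to0$ if $Q=0$, we get $|\Delta|^p\le CQ$. By (3.10), $\|\Delta\|\le CN^{-\kappa/p}=CN^{-1/r}$.

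Suppose that $p<2$. Define $H\ge0$ by $H^p=|\zeta|^p+\frac1N\sum_j(|U_j|^p+|V_j|^p)$. Then $\int H^p\,d\mu\le3$, and $\Delta=0$ where $H=0$. Where $H>0$ we have

$$|g(\tau)|\le\min\{1,(H/|\tau|)^p\},\qquad\frac1{\omega(\tau)}\le C\Big(\frac{H^{2-p}}{|\tau|}+|\tau|^{1-p}\Big).$$

Let $T=N^{\kappa/p}\ge1$. The ranges $|\tau|\le HT^{1-p}$ and $|\tau|\ge HT$ contribute at most $CHT^{1-p}$ to $\int|g|\,d\tau$. On the remaining range, the integral of $1/\omega$ is at most $CH^{2-p}(\ln T+T^{2-p})\le C(HT)^{2-p}$. By the Cauchy–Schwarz inequality,

$$|\Delta|\le CHT^{1-p}+CQ^{1/2}(HT)^{1-p/2}.$$

Hölder's inequality gives $\|Q^{1/2}H^{1-p/2}\|\le C(\int Q\,d\mu)^{1/2}$. Hence, by (3.10),

$$\|\Delta\|\le C\big(T^{1-p}+N^{-\kappa/2}T^{1-p/2}\big)\le CN^{-\kappa/q}=CN^{-1/r}.$$

This completes the proof. ∎

## 4. Median stable functionals in a Banach space

### 4.1. Constrained minimization problem: convergence analysis

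**Theorem 4.1.** *Let $B=E\oplus_pL^p(\mu)$, $1<p<\infty$, be as in Section 3, and let $F$ be median stable at some $z\in X^*$ with constant $\gamma$. Let $\{x^k\}$ be given by (1.2), with arbitrary positive $\lambda_k$. Put $R=\|x^0\|+\|z\|$ and take $r$ from (3.5).*

*(i) If $p\ne2$, there is a constant $C$, depending only on $p$ and $\gamma$, such that*

$$\Big\|\sum_{j=1}^N\pm P(x^{l_j}-x^{k_j})\Big\|\le CRN^{1-1/r}\tag{4.1}$$

*for all $k_1<l_1\le k_2<\dots\le k_N<l_N$ and all signs.*

*(ii) If $p\ne2$, $a\in L^q(\mu)$, $\|a\|\le1$ and $k_0<k_1<\cdots$, then for each $\varepsilon>0$ at most $(CR/\varepsilon)^r$ of the numbers $b_j=|\langle a,P(x^{k_j}-x^{k_{j-1}})\rangle|$ satisfy $b_j\ge\varepsilon$. Moreover,*

$$\sum_jb_j^\nu\le\frac{\nu}{\nu-r}\,(CR)^\nu\quad\text{for every }\nu>r.$$

*(iii) If $\sum\lambda_k^{-1}=\infty$ and $J_p$ is weakly continuous on $E$, then the whole sequence $\{x^k\}$ converges weakly to a solution. In particular, no continuity hypothesis is needed when $B=L^p(\mu)$.*

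*Proof.* (i) The sequence satisfies (3.4) with $\varepsilon_k=0$ and $e^k=0$. By Lemma 2.1, $\{F(x^k)\}$ is nonincreasing, so $d_k(x^n)=0$ whenever $k<n$. Lemma 3.5 therefore applies with $A=0$ and $\rho=4qR$.

(ii) Take any $N$ of the numbers $b_j$ and choose the signs in (4.1) accordingly. Their sum is at most $CRN^{1-1/r}$, so the smallest of them is at most $CRN^{-1/r}$. This proves the first assertion. The second follows by arranging finitely many $b_j$ in decreasing order and using $\sum_{N\ge1}N^{-\nu/r}\le\nu/(\nu-r)$.

(iii) If $p\ne2$, then (ii) shows that $\{\langle a,Px^k\rangle\}$ is a Cauchy sequence for each $a\in L^q(\mu)$. By reflexivity, $\{Px^k\}$ converges weakly. Lemmas 2.1 and 2.2 give the conclusion. If $p=2$, then $J_2$ is weakly continuous on all of $B$, and we apply Lemma 2.2 to the decomposition $B\oplus_2\{0\}$. ∎

**Remark 4.2.** If $L^p(\mu)=\{0\}$, then (3.1) holds for every $F$. With $p=2$, statement (iii) then gives [1, Theorem 4.1(vii)]. If $E=\{0\}$, statement (iii) applies to every solvable problem of the form described in Lemma 3.2.

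### 4.2. Constrained minimization problem: stability analysis

We now allow errors, under the conditions on the parameters used in [1, Theorem 4.3].

**Theorem 4.3.** *Let $B$ and $F$ be as in Theorem 4.1, with $J_p$ weakly continuous on $E$. Suppose that $x^0\in\operatorname{dom}F$ and*

$$0\in\partial_{\varepsilon_k}F(x^{k+1})+\lambda_k(J_px^{k+1}-J_px^k),$$

*where $0<\lambda_k\le\lambda$, $\varepsilon_k\ge0$ and $\sum\varepsilon_k/\lambda_k<\infty$. Then $\{x^k\}$ converges weakly to a solution.*

*Proof.* By (2.2), $\{W(x^k,y)\}$ converges for every $y\in X^*$, the sequence is bounded, and $F(x^k)\to F^*$. The case $p=2$ follows from Lemma 2.2 as before. For $p\ne2$ it suffices, by the same lemma, to prove that $\{Px^k\}$ converges weakly.

If it does not, there are $a\in L^q(\mu)$ of norm one, $\varepsilon>0$, and pairs $k<l$ with $k$ arbitrarily large such that $|\langle a,P(x^l-x^k)\rangle|\ge\varepsilon$. Choose such pairs $k_1<l_1<k_2<l_2<\cdots$ inductively, with $k_j$ so large that

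$$\big(F(x^n)-F^*\big)\sum_{k<l_{j-1}}t_k\le1\quad\text{for all }n\ge k_j,\ j\ge2 .$$

For $w\in\{x^{k_j},x^{l_j}\}$ we then have $\sum_{k<l_{j-1}}d_k(w)\le1+\sum_kt_k\varepsilon_k$. So (3.6) holds with $A$ independent of $N$. Lemma 3.5 gives $N\varepsilon\le C'N^{1-1/r}$ for all $N$, with $C'$ independent of $N$, which is impossible. ∎

### 4.3. Constrained minimization problem: the normalized duality mapping

In $L^p(\mu)$ we have $J_2x=\|x\|^{2-p}J_px$ for $x\ne0$. The two methods thus differ by a scalar factor, and it is enough to control its variation.

**Theorem 4.4.** *Let $B=L^p(\mu)$, and let $F$ be median stable at some solution. Suppose that $x^0\in\operatorname{dom}F$, $\lambda_k>0$, $\sum\lambda_k^{-1}=\infty$ and*

$$0\in\partial F(x^{k+1})+\lambda_k(J_2x^{k+1}-J_2x^k).$$

*If $\sum_k\big|\|x^{k+1}\|^2-\|x^k\|^2\big|<\infty$, then $\{x^k\}$ converges weakly to a solution. This condition holds whenever $0$ belongs to the affine hull of $X^*$.*

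*Proof.* By Lemma 2.1 with exponent $2$, the sequence is bounded and $F(x^k)\downarrow F^*$. So any weak limit is a solution. There is nothing more to prove if $\|x^k\|\to0$, and the case $p=2$ is covered by Theorem 4.1.

Otherwise, after discarding finitely many terms, $c_k=\|x^k\|^{2-p}$ is bounded away from zero and has bounded variation. For some $u^{k+1}\in\partial F(x^{k+1})$,

$$J_px^k-J_px^{k+1}=\frac{u^{k+1}}{\lambda_kc_k}+\Big(\frac{c_{k+1}}{c_k}-1\Big)J_px^{k+1}.$$

This is (3.4) with $\varepsilon_k=0$ and $\sum\|e^k\|<\infty$. Since $\{F(x^k)\}$ is nonincreasing, (3.6) holds with one constant $A$ for all choices of indices. Weak convergence follows from Lemma 3.5, as in Theorem 4.1.

For the last assertion, let $0=\sum_{i=1}^n\alpha_iy_i$ with $y_i\in X^*$ and $\sum\alpha_i=1$. Write $W_2$ for $W$ with exponent $2$. Then

$$\sum_i\alpha_iW_2(x^k,y_i)=\tfrac12\|x^k\|^2+\tfrac12\sum_i\alpha_i\|y_i\|^2.$$

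Each sequence $\{W_2(x^k,y_i)\}$ is nonnegative and nonincreasing. Hence $\{\|x^k\|^2\}$ has bounded variation. ∎

**Remark 4.5.** We do not know whether the hypothesis on $\{\|x^k\|\}$ can be dropped from Theorem 4.4.

## 5. Sharpness analysis for median stable functionals

We show first that the exponent $\max\{p,q\}$, obtained for $z=0$, cannot be lowered.

**Theorem 5.1.** *Let $p\ne2$ and $r\ge1$. Suppose that (4.1) holds with a single constant $C$ for all sequences (1.2) in all finite dimensional spaces $\ell^p_d$, with $P$ the identity, whenever $F$ is median stable at $z=0$ with $\gamma=1/2$. Then $r\ge\max\{p,q\}$.*

*Proof.* Call $y^0,\dots,y^n\in\ell^p_d$ a *chain* if each $c_k=J_py^{k-1}-J_py^k$ has at most two nonzero coordinates and satisfies

$$\langle c_k,y^k\rangle=0,\qquad\langle c_k,y^l\rangle\le0\quad(l>k).$$

**1) Chains satisfy (4.1), with $R=\|y^0\|$.** The defining conditions show that $y^k$ is the unique minimizer of $W(y^{k-1},\cdot)$ on $M_k=\{x:\langle c_i,x\rangle\le0\text{ for }i\le k\}$.

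For $T\geq1$, let $F_T(x)=\sum_iT^{-2i}\langle c_i,x\rangle^+$. By Lemma 3.2, $F_T$ is median stable at $0$ with $\gamma=1/2$. Apply (1.2) to $F_T$ with $x^0=y^0$ and $\lambda_{k-1}=T^{-2k-1}$. Comparing $x^k$ with $y^k$ in the $k$-th subproblem gives

$$T\sum_{i\le k}\langle c_i,x^k\rangle^++W(x^{k-1},x^k)\le W(x^{k-1},y^k)+O(1/T).$$

The iterates are bounded uniformly in $T$, by Lemma 2.1. If $x^{k-1}\to y^{k-1}$ as $T\to\infty$, then every accumulation point of $x^k$ lies in $M_k$ and minimizes $W(y^{k-1},\cdot)$ there. By induction $x^k\to y^k$ for all $k\le n$, and (4.1) passes to the limit.

**2) A chain forcing $r\ge p$.** We describe it in the coordinates $v=J_py$. When $v_i>v_j$, the *move* $(i,j)$ replaces both coordinates by their mean. A sequence of moves is a chain if, after each move $(i,j)$, the inequality $v_i\le v_j$ is never violated.

Start with $v_0=0$ and $N$ disjoint groups of coordinates $i_1,\dots,i_4$, with values $2,-1,-1,2$. For each group in turn, perform the moves $(i_1,0)$, $(i_1,i_2)$, $(0,i_3)$, $(i_4,i_3)$. The values $(v_0;v_{i_1},\dots,v_{i_4})$ become successively

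$$(1;1,-1,-1,2),\quad(1;0,0,-1,2),\quad(0;0,0,0,2),\quad(0;0,0,1,1).$$

Since $v_0$ always lies in $\{0,1\}$, all the required inequalities persist. The coordinate $y_0$ rises from $0$ to $1$ exactly $N$ times, while $\|y^0\|=O(N^{1/p})$. So (4.1) gives $N=O(N^{1/p+1-1/r})$, that is, $r\ge p$.

**3) A chain forcing $r\ge q$.** Let $\mathbf e_i$ be the unit vectors of $\ell^p_{2N}$. Join each $\mathbf e_i$ to $\mathbf e_{i+1}$ by the arc of the unit sphere in their positive quadrant. Let $v^0,\dots,v^n$ be a fine partition of this path containing all the $\mathbf e_i$. Put $y^k=\rho_kv^k$, where

$$\rho_0=1,\qquad\rho_k^{p-1}=\rho_{k-1}^{p-1}\langle J_pv^{k-1},v^k\rangle.$$

If step $k$ lies on the $i$-th arc, then $c_k$ involves only the coordinates $i$ and $i+1$. It vanishes at $v^k$, and it is positive at $v^{k-1}$ by strict monotonicity of $J_p$. Hence it is nonpositive on the rest of that arc, including $\mathbf e_{i+1}$, and therefore on all later arcs. So we have a chain.

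Furthermore,

$$0\le1-\langle J_pv^{k-1},v^k\rangle\le\langle J_pv^k-J_pv^{k-1},v^k-v^{k-1}\rangle.$$

The path has finite length and $J_p$ is uniformly continuous on it. Thus the sum of these quantities tends to zero with the mesh, and we may assume that all $\rho_k\ge1/2$.

The $N$ increments of the chain from $\mathbf e_{2j-1}$ to $\mathbf e_{2j}$ have disjoint supports and norms at least $1/2$. So (4.1) gives $N^{1/p}\le2CN^{1-1/r}$ for all $N$, that is, $r\ge q$. ∎

The last theorem shows that weak convergence cannot be replaced by strong convergence in Theorem 4.1. It also shows that median stability does not restore weak continuity of $J_p$ along the iterates, so the argument of [1] does not apply to this class. The Gaussian kernel and the harmonic mesh in the construction are taken from Bauschke and Tung [2], who used them for firmly nonexpansive mappings in a Hilbert space.

**Theorem 5.2.** *For each $p\in(1,\infty)$, $p\ne2$, there are a probability measure $\mu$, a Lipschitz convex functional $F$ on $L^p(\mu)$, and a sequence (1.2) with $\lambda_k\le1$, such that:*

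*(i) every constant function minimizes $F$, and $F$ is median stable at $0$;*

*(ii) $\{x^k\}$ converges weakly to some $\bar x$, but no subsequence converges in measure;*

*(iii) $\{J_px^k\}$ converges weakly to a limit different from $J_p\bar x$.*

*Proof.* Let $\tau_0=0$ and $\tau_k=\sum_{i=1}^k1/i$. The Gaussian kernel is positive definite, so there are finitely supported unit vectors $v_k\in\ell^2$ with $\langle v_k,v_l\rangle=\exp(-(\tau_k-\tau_l)^2)$. They tend weakly to zero. Given $\rho_0>0$, define

$$\ln\frac{\rho_{k-1}}{\rho_k}=\frac1{k^2}+\frac2{k(k+1)},\qquad h_k=\rho_kv_k,\qquad b_k=h_{k-1}-h_k.$$

Then $\rho_k\downarrow\rho>0$, and

$$\ln\frac{\langle h_{k-1},v_l\rangle}{\langle h_k,v_l\rangle}=\frac2k(\tau_{k+1}-\tau_l).$$

Hence $\langle b_k,h_k\rangle>0$, and $\langle b_k,h_l\rangle\le0$ for $l>k$.

Let $\mu$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. For finitely supported $h$, write $G_h(s)=\sum_ih(i)s_i$. Put $x^k=\beta^{-1}(1+G_{h_k})$, so that $J_px^{k-1}-J_px^k=G_{b_k}$.

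Let $\sigma_k$ be the orthogonal reflection in the hyperplane $G_{b_k}=0$. It preserves $\mu$. Define

$$F_k(x)=\int(x-x\circ\sigma_k)^+\,G_{b_k}^+\,d\mu\ \ge\ \int(x-x\circ\sigma_k)\,G_{b_k}^+\,d\mu=\langle G_{b_k},x\rangle.$$

We have $G_h-G_h\circ\sigma_k=2\langle h,b_k\rangle G_{b_k}/\|b_k\|_2^2$, and $\beta^{-1}$ is strictly increasing. Therefore

$$F_k(x^k)=\langle G_{b_k},x^k\rangle>0,\qquad F_k(x^l)=0\quad(l>k).$$

Choose $\lambda_{k-1}\in(0,1]$ inductively, so small that $\lambda_{k-1}\|G_{b_k}\|_q\le1$ and $\lambda_{k-1}F_k(x^l)\le\lambda_{l-1}F_l(x^l)$ for $1\le l<k$. The functional

$$F=\sup_{k\ge1}\lambda_{k-1}F_k$$

is convex, nonnegative, Lipschitz with constant $2$, and zero on constants. Each $F_k$ is of type (b) in Lemma 3.2, so $F$ is median stable at $0$ with $\gamma=1/2$. This proves (i).

By construction, $F\ge\langle\lambda_{k-1}G_{b_k},\cdot\rangle$, with equality at $x^k$. Thus $\lambda_{k-1}G_{b_k}\in\partial F(x^k)$, which is (1.2).

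Since $h_k$ tends weakly to zero, for each $n$ the Gaussian vector $(s_1,\dots,s_n,G_{h_k})$ converges in law to $(s_1,\dots,s_n,\rho Z)$, where $Z$ is an independent standard normal variable. The sequences $\{x^k\}$ and $\{J_px^k\}$ are bounded in $L^p$ and $L^q$ respectively. Testing against bounded continuous functions of finitely many coordinates, we find that $J_px^k$ tends weakly to $1$, and that $x^k$ tends weakly to the constant

$$\bar x=\mathbb E\,\beta^{-1}(1+\rho Z)=1+\tfrac12(q-1)(q-2)\rho^2+o(\rho^2)\qquad(\rho\to0).$$

For small $\rho_0$ we have $\bar x\ne1$, which gives (iii).

Finally, a subsequence converging in measure would converge to its weak limit, the constant $\bar x$. This is impossible, because the law of $x^k$ tends to the nondegenerate law of $\beta^{-1}(1+\rho Z)$. Hence (ii) holds. ∎
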